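# On the complexity of learning under any compact symmetry group

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a known symmetry reduces the computational cost of learning a one-hidden-layer network on Gaussian inputs. To each compact group $G\le O(n)$, finite or continuous, we attach a *residual dimension* $D$: the largest dimension of a subspace that is nearly fixed by a non-negligible fraction of $G$. Group-averaged networks of any width can be learned in time $2^{\tilde O(D+1)}$ by gradient descent on random features built from samples of $G$. Conversely, correlational statistical query (CSQ) algorithms need complexity $2^{\Omega(D)}$, and any learner that tolerates mean-zero label noise solves Learning with Errors (LWE) in dimension $D$. For every group, the upper and CSQ lower bounds match up to logarithmic factors in the exponent and a polynomial change in accuracy. In particular, translations and three-dimensional rotations leave learning exponentially hard, while permutations of points or of graph nodes make it quasi-polynomial. We also show that convolutional networks are already hard to learn with two channels, and that no permutation group makes learning efficient once a second hidden layer is allowed.

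## 1 Introduction

Architectures for images, sets, graphs and molecules are designed around a group of transformations that preserve the label. The statistical benefit of this design is well understood (Mei et al., 2021; Tahmasebi and Jegelka, 2023). Much less is known about the computational benefit. Without symmetry, learning shallow networks on Gaussian inputs is hard in the CSQ model, which captures gradient descent on the squared loss (Goel et al., 2020; Diakonikolas et al., 2020).

Kiani et al. (2024) asked whether symmetry removes this obstacle. They proved lower bounds for several families, including graph networks and networks averaged over permutation groups of polynomial size. They left open the case of continuous groups, hardness beyond statistical queries, and the learnability of networks with constantly many channels. Their examples also leave open which property of a group decides whether it helps.

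In this work we identify that property. After averaging over a group, a high-frequency component of a network survives only if many group elements nearly fix its frequency. A large, nearly fixed subspace can therefore hold a hard learning problem. We prove that such subspaces are the only source of hardness beyond a quasi-polynomial factor.

**Our Contributions.** We study the following question for all groups at once.

**Question** (primary). *Given an arbitrary compact group $G\le O(n)$, what is the complexity of learning $G$-averaged one-hidden-layer networks on Gaussian inputs?*

The answer is given by the residual dimension $D_G(R)$ of Definition 3.

**Theorem 1** (Main result; informal). *Let $T_G(\epsilon)$ be the CSQ complexity of learning normalized $G$-averaged networks to error $\epsilon$. For every compact $G\le O(n)$,*

$$c\,D_G(c\epsilon^{-1/3})-C\log\tfrac1\epsilon\;\le\;\log T_G(\epsilon)\;\le\;C\big(1+D_G(C\epsilon^{-6})\big)\log\tfrac1\epsilon\,\log\tfrac n\epsilon .$$

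*The upper bound also holds for running time. With mean-zero label noise, the problem is as hard for all algorithms as binary-secret LWE in dimension $D_G(c\epsilon^{-1/3})$.*

As a warm-up, Section 3 treats finite networks that are exactly invariant. Sections 4 and 5 give the two halves of Theorem 1. The main new ingredient is Lemma 7, which locates the surviving frequencies using only random group elements. Section 6 bounds the residual dimension in terms of the character of the action and evaluates it for common groups.

Section 7 gives two complementary results. Bias-free convolutional networks (CNNs) with two channels have CSQ complexity $2^{\Omega(\sqrt{n/\log n})}$ and are LWE-hard with label noise (Theorem 10). Networks with two hidden layers are LWE-hard with label noise under every permutation group (Theorem 11).

### 1.1 Related work

The closest work is Kiani et al. (2024). For permutation groups of polynomial size, they prove a CSQ lower bound of $2^{n^{\Omega(1)}}/|G|^2$ using $\Theta(n)$ bias-free channels. Theorem 8 allows biases and gives $2^{\Omega(n)}$ for these groups at inverse-polynomial accuracy. Theorem 10 needs only two bias-free channels.

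Without symmetry, periodic ridge functions are standard hard instances (Song et al., 2017; Shamir, 2018). Song et al. (2021) and Li et al. (2024) used them to prove lattice-based hardness with small label noise. Our reduction follows the passage from LWE to Gaussian inputs of Gupte et al. (2022). We make that passage exact at a frequency low enough to survive group averaging. Chen et al. (2022) prove noise-free hardness for two hidden layers.

On the algorithmic side, networks with constantly many bias-free neurons are learnable in polynomial time (Chen and Narayanan, 2024; Diakonikolas and Kane, 2024). So are positive bias-free networks of any width (Zheng, 2026; Diakonikolas et al., 2026). Yang and Zhu (2025) give approximation and generalization bounds for group-averaged Barron functions.

Our algorithm builds on two known ideas. The first is to expand a network in plane waves and measure their norm after symmetrization, as Abrahamsen and Lin (2023) do for antisymmetric functions. The second is to replace a group by a few random elements (Alon and Roichman, 1994). Tahmasebi and Weber (2025) use this to enforce approximate symmetry. Soleymani et al. (2026) use it to compute invariant subspaces and to find subgroups of bounded index. Lemma 7 handles approximate stabilizers, which need not be subgroups.

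## 2 Background and Notation

Throughout, $n\ge2$ and $0<\epsilon\le1/2$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Tildes hide factors polylogarithmic in $n/\epsilon$. We write $|v|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $u_+=\max(u,0)$. Inner products and norms of functions are taken in $L^2(\mathcal N)$, where $\mathcal N=\mathcal N(0,I_n)$.

Let $G$ be a closed subgroup of $O(n)$ with Haar probability measure $\mu$. The averaging operator $(Pf)(x)=\int f(g^{-1}x)\,d\mu(g)$ is the orthogonal projection onto invariant functions. The plane waves $e_\xi(x)=e^{i\langle\xi,x\rangle}$ satisfy $Pe_\xi=\int e_{g\xi}\,d\mu$. Hence

$$\langle Pe_\xi,e_\zeta\rangle=\int e^{-|g\xi-\zeta|^2/2}d\mu\ge0,\qquad p(\xi):=\|Pe_\xi\|^2=\int e^{-|g\xi-\xi|^2/2}d\mu. \tag{1}$$

The function $p$ is constant on orbits.

**Definition 2** (Averaged networks). A *normalized network* is a finite sum $f(x)=\sum_j a_j\sigma_j(\langle w_j,x\rangle)$ with $\sum_j|a_j|\le1$ and $|w_j|\le1$, where each $\sigma_j$ is 1-Lipschitz and $|\sigma_j(0)|\le1$. It is a *ReLU network* if $\sigma_j(u)=(u-b_j)_+$ for all $j$. We set
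$$\mathcal H_G=\{Pf: f\text{ is a normalized network}\}.$$

The class $\mathcal H_G$ contains every normalized network that is itself invariant. Networks of polynomial size and weight can be normalized at the price of a polynomial factor in $\epsilon$.

**Definition 3** (Residual dimension). For $R\ge1$, let $D_G(R)$ be the largest integer $D\le R$ for which some orthogonal projection $\Pi$ of rank $D$ satisfies
$$\mu\{g:\|(g-I)\Pi\|_F\le1\}\ge1/R.$$
For $R<1$, set $D_G(R)=0$.

### 2.1 Learning frameworks

An algorithm *learns* a class to accuracy $\epsilon$ if, for every target $F$ in the class, it outputs $h$ with $\|h-F\|\le\epsilon$ with probability at least $2/3$. We consider two forms of access.

- In the *CSQ model*, a query $\phi:\mathbb R^n\to[-1,1]$ returns $\langle\phi,F\rangle$ up to an adversarial error $\tau$. We measure the complexity of $Q$ queries by $Q/\tau^2$.
- In the *regression model*, the learner receives independent pairs $(x,y)$ with $x\sim\mathcal N$, $\mathbb E[y\mid x]=F(x)$ and $\mathbb Ey^2\le4$. This includes noiseless labels. Empirical averages simulate CSQs with polynomial overhead.

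We count real arithmetic operations, allowing elementary functions, eigendecompositions and sampling from explicit one-dimensional distributions. A time bound also bounds the cost of evaluating $h$. Algorithms may sample from $\mu$ and are told the relevant dimension parameter of $G$. Reductions may use a basis of one subspace, depending only on $G$ and the parameters, as advice.

The problem $\mathrm{LWE}_d$ has a modulus $2d<q\le\mathrm{poly}(d)$ and a known symmetric error distribution with $\mathbb E\cos(2\pi\delta/q)\ge1/2$. One must distinguish samples $(a,\langle a,s\rangle+\delta\bmod q)$ from uniform pairs. Here $a\in\mathbb Z_q^d$ is uniform, $\delta$ is an independent error, and the secret $s\in\{\pm1\}^d$ is drawn uniformly once. Our reductions work for all such parameters. For suitable Gaussian errors, this problem is as hard as standard LWE in dimension about $d/\log_2 q$ (Micciancio, 2018).

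**Definition 4** (Hardness). A class is *$d$-hard at accuracy $\epsilon$* if both of the following hold.

(a) Every CSQ learner making $Q$ queries of tolerance $\tau$ satisfies $Q/\tau^2+1/\epsilon^2\ge2^{d-1}$.

(b) Every learner in the regression model with running time $T$ yields an algorithm for $\mathrm{LWE}_d$ with advantage $1/2$ and running time $T\cdot\mathrm{poly}(n,1/\epsilon)$.

Part (a) is unconditional and involves no label noise. Both parts are trivial if $\epsilon\le2^{-d}$, since one can then try every secret. In proofs we may therefore assume $2^{-d}<\epsilon$, which forces $d\ge2$.

## 3 Warm up: exactly invariant networks

For finite invariant networks, the answer is algebraic. Let $\mathcal W_G(k)$ be the class of $G$-invariant normalized ReLU networks with at most $k$ neurons. Write $\mathrm{Fix}(H)$ for the space of vectors fixed by $H$, and define
$$d_G(k)=\max\{\dim\mathrm{Fix}(H): H\le G\text{ closed},\ [G:H]\le k\}.$$
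For a permutation group, this is the largest number of orbits of a subgroup of index at most $k$.

**Theorem 5** (Exactly invariant networks). *For $k\ge2$, the class $\mathcal W_G(k)$ can be learned in either model in time $k^{O(\log n)}(n/\epsilon)^{O(1+d_G(2k))}$. If $d=d_G(k)\ge1$, then $\mathcal W_G(Ckd^2)$ is $d$-hard at accuracy $c/(d^2\sqrt k)$.*

*Proof sketch.* The group permutes the hyperplanes on which the network bends, so their normals have stabilizers of index at most $2k$. We do not need to enumerate these subgroups. The fixed space of a subgroup is cut out by $O(\log n)$ of its random elements, and we can guess those elements. We then run a regression over a net of each guessed space. For hardness, we place a periodic function inside the largest fixed space. See Appendices A and B. ∎

## 4 Upper bound for all compact groups

Exact stabilizers do not suffice for $\mathcal H_G$. For example, a connected group has no proper closed subgroup of finite index, although its averaged networks can be hard to learn.

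**Theorem 6** (Learning under any compact group). *Let $D=D_G(C\epsilon^{-6})$. The class $\mathcal H_G$ can be learned to accuracy $\epsilon$ in either model, with running time, number of queries and inverse tolerance at most*
$$(n/\epsilon)^{O((D+1)\log(1/\epsilon))}.$$
*The algorithm runs projected gradient descent on random features that are chosen independently of the data.*

**Family of features.** Draw $t=\lceil512\log(4n)\rceil$ independent elements $g_1,\dots,g_t$ from $\mu$. Let $V$ be the span of the top $D$ eigenvectors of $\sum_i(g_i+g_i^\top)$. The features are plane waves with frequencies on a grid in $V$, multiplied by monomials of degree $O((D+1)\log(1/\epsilon))$. We use many independent copies of $V$. The next lemma shows that they capture the frequencies that survive averaging.

**Lemma 7** (Random subspaces capture surviving frequencies). *Let $0<\eta\le1/e$, $R\ge2/\eta$ and $D=D_G(R)$. If $|\xi|^2\le R$ and $p(\xi)\ge\eta$, then*
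$$\Pr\big[\operatorname{dist}(\xi,V)^2\le64(D+1)\log(1/\eta)\big]\ge\eta^t/2 .$$

*Proof sketch.* Tilt $\mu$ toward the elements that nearly fix $\xi$. By the definition of $D$, the mean of the tilted measure has at most $D$ eigenvalues very close to one. A random walk of length $O(D+1)$ makes the remaining eigenvalues small, while moving $\xi$ only slightly. The law of the walk still has density at most $1/\eta$. Thus $t$ Haar samples can play the role of $t$ samples of the walk, at a cost of $\eta^t$ in probability. Matrix concentration finishes the argument. Appendix A has complete proofs of the lemma and the theorem. ∎

## 5 Lower bounds for all compact groups

**Family of hard functions.** Let $\Delta$ be the $2\pi$-periodic triangle wave with $\Delta(\theta)=1-2|\theta|/\pi$ on $[-\pi,\pi]$. Its Fourier series is

$$\Delta(\theta)=\sum_{j\ge1\text{ odd}}\frac{8}{\pi^2j^2}\cos(j\theta), \tag{2}$$

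and the coefficients sum to one. Take a subspace of dimension $d=D_G(R)$ as in Definition 3. Let $z\in\mathbb R^d$ be the coordinates of $x$ in a suitable orthonormal basis of it. Up to scaling and truncation, the hard functions are the group averages of
$$\Delta(\omega_0\langle s,z\rangle),\qquad s\in\{\pm1\}^d,\qquad\omega_0:=\sqrt{2\log(4d)}.$$

**Theorem 8** (Hardness under any compact group). *For every $G$ and $R\ge1$, the class $\mathcal H_G$ is $D_G(R)$-hard at accuracy $cR^{-3}$. This already holds for averages of ReLU networks with $O(D_G(R)^2)$ neurons.*

*Proof sketch.* The frequency $\omega_0$ is high enough to make the $2^d$ waves nearly orthogonal and to let us simulate them from LWE samples. It is low enough that $p(\omega_0s)\ge1/(4R^2)$ for every $s$. All terms in (1) and (2) are nonnegative, so averaging causes no cancellation. Finally, applying a random group element to the input of an example replaces its regression function by the group average. See Appendix B. ∎

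## 6 Residual dimension of common groups

Let $N_r=\int(\operatorname{tr}g)^r\,d\mu$ be the dimension of the space of invariant tensors of order $r$. For a permutation group, $N_r$ is the number of orbits on $r$-tuples. It also counts the parameters of equivariant linear layers (Maron et al., 2019).

**Proposition 9** (Character bounds). *For every $G$, every $R\ge1$ and every even $r\ge2$,*
$$D_G(R)\le1+(RN_r)^{1/r}.$$
*If $G$ permutes the $n$ coordinates, then also $D_G(n^r)\ge N_r^{1/r}$.*

Together with Theorems 6 and 8, this gives a criterion for families of permutation groups. The CSQ complexity is quasi-polynomial at every inverse-quasi-polynomial accuracy if and only if $N_r^{1/r}$ is polylogarithmic in $n$ whenever $r$ is.

Table 1 lists the standard examples. The calculations are in Appendix C.

| Group | Inputs | $D_G(R)$ | Complexity |
|---|---|---|---|
| Order at most $n$, e.g. cyclic shifts | $\mathbb R^n$ | $n$ | $2^{\tilde\Theta(n)}$ |
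| $SO(3)$ | ordered points, $\mathbb R^{m\times3}$ | $3m$ | $2^{\tilde\Theta(m)}$ |
| $S_m$ | sets, $\mathbb R^{m\times d}$ | between $d$ and $O(d\log R)$ | $2^{\tilde\Theta(d)}$ |
| $S_m\times O(3)$ | point clouds, $\mathbb R^{m\times3}$ | $O(\log R)$ | at most quasi-polynomial |
| $S_m$ | weighted graphs, $\mathbb R^{m\times m}$ | $O(\log^2R)$ | at most quasi-polynomial |
| Sign flips $\{\pm1\}^n$ | $\mathbb R^n$ | $O(\log R)$ | at most quasi-polynomial |

*Table 1: Residual dimension for $R\ge Cn^{3/2}$, where $n$ is the total input dimension. The last column gives the CSQ complexity of $\mathcal H_G$ at $\epsilon=n^{-5}$, up to polynomial factors.*

The order of a group does not determine its benefit. For large $n$, the group of all permutations of half the coordinates is larger than the sign group. Yet it fixes a subspace of dimension at least $n/2$, so its averaged networks are exponentially hard.

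## 7 Lower bounds for CNNs and deeper networks

### 7.1 Hardness with two channels

Kiani et al. (2024) proposed extending the algorithms for constantly many neurons to invariant networks with constantly many channels. Up to sign, a bias-free CNN with one channel is a positive sum of ReLUs. It is therefore learnable in polynomial time in the regression model (Zheng, 2026). Now consider two channels, with $\mathbb Z_n$ acting on $\mathbb R^n$ by cyclic shifts:
$$\mathcal C_n=\Big\{x\mapsto\frac1{2n}\sum_{g\in\mathbb Z_n}\big(\langle gw,x\rangle_+-\langle gw',x\rangle_+\big):|w|=|w'|=1\Big\}.$$

**Theorem 10** (Hardness of two-channel CNNs). *For every sufficiently large odd $d$, there is an $n=\Theta(d^2\log d)$ such that $\mathcal C_n$ is $d$-hard at accuracy $n^{-4}$.*

*Proof sketch.* Each filter is a known sinusoid plus a secret periodic sign pattern, with coprime periods. The two sinusoids differ by half a step. Their shifts reproduce the alternating planar configuration of Diakonikolas et al. (2020), which cancels the low frequencies along the secret direction. The remaining frequencies can be simulated from LWE. See Appendix D. ∎

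### 7.2 Hardness with two hidden layers

The savings from permutation symmetry depend on having one hidden layer. Kiani et al. (2024) give a statistical query lower bound for two-hidden-layer networks on Boolean graphs. For Gaussian inputs, we obtain a bound for all noise-tolerant algorithms.

**Theorem 11** (Hardness under every permutation group). *Consider functions $\rho(\sum_{i=1}^n\varphi(x_i))$, where $\rho$ and $\varphi$ are univariate one-hidden-layer ReLU networks of polynomial size and weight. A time-$T$ learner for these functions in the regression model, at a sufficiently small constant accuracy, solves $\mathrm{LWE}_d$ with $d=\lfloor\sqrt n/4\rfloor$ in time $T\cdot\mathrm{poly}(n)$.*

These functions are invariant under every subgroup of $S_n$. The proof is in Appendix D.

## 8 Discussion

For one hidden layer, a symmetry acts computationally as a reduction of the dimension from $n$ to $D_G$. In the worst case, adaptive CSQ algorithms improve on our fixed random features only by logarithmic factors in the exponent, up to a polynomial change in accuracy.

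Several questions remain. Our LWE bounds use input-dependent mean-zero noise, so they do not exclude non-CSQ algorithms that exploit exact labels. The logarithmic factors in Theorem 1 prevent us from separating polynomial from quasi-polynomial complexity. Our characterization also does not cover input-dependent frames. Finally, it would be interesting to find the parameter that governs deep networks under continuous groups.

## A Upper bound proofs

### A.1 Fitting bounded features

**Lemma 12.** *Let $\phi_1,\dots,\phi_N$ take values in $[-1,1]$, and let $B\ge1$. Suppose $\|\sum_i\theta_i\phi_i-F\|\le\epsilon/2$ for some $\theta$ with $\sum_i|\theta_i|\le B$. Then $N$ CSQs of tolerance $\epsilon^2/(100B^2)$, together with $\mathrm{poly}(N,B,1/\epsilon)$ operations and feature evaluations, suffice to find $h$ with $\|h-F\|\le\epsilon$ with probability $0.9$.*

*Proof.* Query each $\langle\phi_i,F\rangle$. Estimate the Gram matrix of the features to the same entrywise accuracy, using unlabeled Gaussian points. This gives a convex quadratic in $\theta$ that is within $3\epsilon^2/100$ of $\|\sum_i\theta_i\phi_i-F\|^2-\|F\|^2$ on the $\ell_1$ ball of radius $B$. Minimize it over this ball to accuracy $\epsilon^2/4$ by projected gradient descent. ∎

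Set $L=900\sqrt n/\epsilon^2$. Every $F\in\mathcal H_G$ has $L^4(\mathcal N)$ norm at most 3. Hölder's and Markov's inequalities give

$$\|F\cdot\mathbf 1_{|x|>L}\|\le3(n/L^2)^{1/4}=\epsilon/10. \tag{3}$$

### A.2 Upper bound in Theorem 5

Use $u_+=(u+|u|)/2$ and merge equal hyperplanes to write
$$f(x)=f(0)+\langle v,x\rangle+\sum_jc_j\big(|\langle w_j,x\rangle-b_j|-|b_j|\big).$$
Here the $w_j$ are unit vectors, the hyperplanes are distinct, and all $c_j$ are nonzero. Each of $|f(0)|$, $|v|$ and $\sum_j|c_j|$ is at most one. The union of the hyperplanes is the set where $f$ is not differentiable, so $G$ permutes them. Hence the stabilizer $H$ of any $w_j$ has index at most $2k$.

Let $g$ be Haar distributed on $H$, and let $W\subseteq\mathrm{Fix}(H)^\perp$ be a subspace with projection $\Pi_W$. The matrix $(2I+g+g^\top)/4$ is positive semidefinite and acts as the identity on $\mathrm{Fix}(g)$. Also, $\mathbb Eg$ is the projection onto $\mathrm{Fix}(H)$. Therefore
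$$\mathbb E\dim(W\cap\mathrm{Fix}(g))\le\tfrac14\mathbb E\operatorname{tr}\big(\Pi_W(2I+g+g^\top)\big)=\tfrac12\dim W.$$
By iteration and Markov's inequality, $t'=\lceil\log_2(2n)\rceil$ random elements of $H$ have common fixed space $\mathrm{Fix}(H)$ with probability at least $1/2$. For $t'$ random elements of $G$, the probability is at least $(2k)^{-t'}/2$.

Draw $C(2k)^{t'}\log k$ such tuples, and keep the common fixed spaces of dimension at most $d_G(2k)$. With probability $0.9$, every $w_j$ lies in one of them. As features, take
$$1,\qquad x_i/L,\qquad (|\langle w,x\rangle-b|-|b|)/L,$$
each multiplied by $\mathbf 1_{|x|\le L}$. Here $w$ runs over an $\epsilon/(10L)$-net of the unit sphere of each retained space, and $b$ over an $\epsilon/20$-net of $[-L,L]$.

On the ball $|x|\le L$, clipping each $b_j$ to $[-L,L]$ does not change $f$. Rounding to the nets then changes it by at most $\epsilon/5$. Now apply (3) and Lemma 12 with $B=\mathrm{poly}(n/\epsilon)$. ∎

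### A.3 Proof of Lemma 7

Put $m=D+1$ and $\ell=\log(1/\eta)\ge1$. If $m>n$, then $V=\mathbb R^n$. If $m>R$, then $|\xi|^2<m$. The claim is immediate in both cases, so assume $m\le\min(n,R)$. Write $\lambda_m$ for the $m$-th largest eigenvalue.

**The tilted measure.** Let $\nu$ have density $e^{-|g\xi-\xi|^2/2}/p(\xi)\le1/\eta$ with respect to $\mu$, and let $M=\mathbb E_\nu g$. The density is invariant under inversion, so $M$ is symmetric. For every $u\in\mathbb R^n$,
$$p(\xi)\langle u,Mu\rangle=\iint\langle e_{g\xi},e_{h\xi}\rangle\langle gu,hu\rangle\,d\mu(g)\,d\mu(h)=\Big\|\int e_{g\xi}\otimes gu\,d\mu(g)\Big\|^2\ge0.$$
Thus $0\preceq M\preceq I$. By Jensen's inequality,

$$\langle\xi,(I-M)\xi\rangle=\tfrac12\mathbb E_\nu|g\xi-\xi|^2\le\log\mathbb E_\nu e^{|g\xi-\xi|^2/2}=\log\frac1{p(\xi)}\le\ell. \tag{4}$$

**A small spectral gap.** We claim that $\lambda_m(M)\le1-1/(4m)$. Otherwise, the projection $\Pi$ onto the top $m$ eigenvectors satisfies
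$$\mathbb E_\nu\|(g-I)\Pi\|_F^2=2\operatorname{tr}((I-M)\Pi)<1/2.$$
The event $\|(g-I)\Pi\|_F\le1$ then has $\nu$-measure at least $1/2$. Its $\mu$-measure is therefore at least $\eta/2\ge1/R$. Since $m\le R$, this contradicts the maximality of $D$.

**Amplifying the gap.** Let $\nu'$ be the law of a product of $8m$ independent samples of $\nu$. Convolution with a probability measure does not increase the supremum of a density, so $d\nu'/d\mu\le1/\eta$. The mean of $\nu'$ is $M^{8m}$. The claim, (4) and the inequality $1-\lambda^{8m}\le8m(1-\lambda)$ on $[0,1]$ give
$$\lambda_m(M^{8m})\le e^{-2}<1/4,\qquad\langle\xi,(I-M^{8m})\xi\rangle\le8m\ell.$$

**Sampling.** Suppose first that $g_1,\dots,g_t$ are drawn from $\nu'$. Put $\hat M=\frac1{2t}\sum_i(g_i+g_i^\top)$, so that $\hat M\preceq I$.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent, centered, symmetric $n\times n$ matrices with $X_i^2\preceq b^2I$, it states that
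$$\Pr\Big[\lambda_{\max}\Big(\sum_{i\le t}X_i\Big)\ge u\Big]\le ne^{-u^2/(8tb^2)}.$$
Take $b=2$ and $u=t/4$. Then $\hat M\preceq M^{8m}+I/4$, except with probability $ne^{-t/512}\le1/4$. On this event, $\lambda_m(\hat M)\le1/2$.

By Markov's inequality, $\langle\xi,(I-\hat M)\xi\rangle\le32m\ell$, except with probability $1/4$. When both events hold,
$$\tfrac12\operatorname{dist}(\xi,V)^2\le\langle\xi,(I-\hat M)\xi\rangle\le32m\ell .$$
This has probability at least $1/2$ under $(\nu')^{\otimes t}$. It therefore has probability at least $\eta^t/2$ under $\mu^{\otimes t}$. ∎

### A.4 Proof of Theorem 6

**Lemma 13.** *Every normalized network is within $\epsilon/10$ of a finite sum $\sum_jc_je_{\xi_j}$ with $\sum_j|c_j|\le A:=C/\epsilon$ and $|\xi_j|\le\Xi:=C/\epsilon^3$.*

*Proof.* It suffices to treat one neuron $\sigma(\langle w,x\rangle)$. Let $L_0=C/\epsilon$. Extend $\sigma|_{[-L_0,L_0]}$ by reflection to a 1-Lipschitz function $\psi$ of period $4L_0$. Then $|\psi(u)-\sigma(u)|\le2u^2/L_0$, so this replacement costs at most $\epsilon/20$.

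The Fourier coefficients of $\psi$ satisfy $|\hat\psi_0|\le1+L_0$. Parseval's identity for $\psi'$ gives $\sum_jj^2|\hat\psi_j|^2\le L_0^2$. By Cauchy–Schwarz,
$$\sum_j|\hat\psi_j|\le4L_0,\qquad\sum_{|j|>J}|\hat\psi_j|\le L_0\sqrt{2/J}.$$
Truncating at $J=\lceil C\epsilon^{-4}\rceil$ costs another $\epsilon/20$. The remaining frequencies have norm at most $\pi J/(2L_0)$. ∎

Set $\eta=(\epsilon/(10A))^2$, $\ell=\log(1/\eta)$ and $m=D+1$. Choose the constant in $R=C\epsilon^{-6}$ so that $R\ge\max(2/\eta,\Xi^2)$. We approximate $F=Pf$ in five steps, each costing at most $\epsilon/10$.

1. Replace $F$ by $\sum_jc_jPe_{\xi_j}$, using Lemma 13.

2. Discard the terms with $p(\xi_j)<\eta$, at a cost of at most $A\sqrt\eta$. What remains is $\int e_\xi\,d\kappa(\xi)$ for a complex measure $\kappa$ of total variation at most $A$. Since $p$ is constant on orbits, $\kappa$ is supported where $p(\xi)\ge\eta$ and $|\xi|\le\Xi$.

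3. Draw $\lceil2\eta^{-t}\log(100A/\epsilon)\rceil$ independent subspaces $V$. Call $\xi$ *missed* if its squared distance to each of them exceeds $64m\ell$. By Lemma 7, each $\xi$ in the support is missed with probability at most $\epsilon/(100A)$. By Fubini's theorem and Markov's inequality, the missed set has $|\kappa|$-measure at most $\epsilon/10$ with probability $0.9$. Discard it.

4. In each $V$, fix an orthonormal basis and take the grid of points with integer coordinates in $[-\Xi-1,\Xi+1]$. Every remaining $\xi$ equals $\zeta+v$, where $\zeta$ is a grid point and $|v|^2\le65m\ell$. Let $K=\lceil520e^2m\ell\rceil$. Replace $e_\xi$ by $e_\zeta\sum_{k<K}(i\langle v,x\rangle)^k/k!$. The error for each $\xi$ is at most
$$\frac{\|\langle v,x\rangle^K\|}{K!}=\frac{|v|^K\sqrt{(2K-1)!!}}{K!}\le\Big(\frac{2e^2|v|^2}{K}\Big)^{K/2}\le2^{-K}\le\frac{\epsilon}{10A}.$$

5. Take the real part and multiply by $\mathbf 1_{|x|\le L}$, using (3).

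The result is within $\epsilon/2$ of $F$. It is a linear combination of the features
$$\mathbf 1_{|x|\le L}\,(x/L)^\alpha\cos\langle\zeta,x\rangle,\qquad\mathbf 1_{|x|\le L}\,(x/L)^\alpha\sin\langle\zeta,x\rangle,$$
where $\zeta$ is a grid point and $\alpha$ is a multi-index of degree less than $K$. These features are bounded by one and do not depend on $F$. Their number is at most
$$C\eta^{-t}\log(1/\epsilon)\,(2\Xi+3)^D(n+1)^K.$$
The coefficients have $\ell_1$ norm at most $CA(1+L\sqrt{65nm\ell})^K$. Both quantities are $(n/\epsilon)^{O(m\log(1/\epsilon))}$, so Lemma 12 completes the proof. ∎

## B Hardness proofs

### B.1 From LWE to waves

Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 14.** *An $\mathrm{LWE}_d$ sample can be efficiently converted into a pair $(u,Y)$, with $u$ uniform on $\mathbb T^d$ and $Y$ complex with $|Y|\le1$, such that*
$$\mathbb E[Y\mid u]=\tfrac14e^{2\pi i\langle s,u\rangle}.$$
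*If the input is a uniform pair, then $u$ is still uniform and $\mathbb E[Y\mid u]=0$.*

*Proof.* Given $(a,b)$, put $u=a/q+v$ and $Y_0=e^{2\pi ib/q}$. The coordinates of $v$ are independent and follow the Fejér density whose $j$-th Fourier coefficient is $(1-|j|/(2d))_+$.

For $k\in\mathbb Z^d$, averaging over $a$ shows that $\mathbb Ee^{-2\pi i\langle k,u\rangle}$ vanishes unless $k\equiv0\pmod q$. Likewise, $\mathbb E[Y_0e^{-2\pi i\langle k,u\rangle}]$ vanishes unless $k\equiv s\pmod q$. Averaging over $v$ shows that both vanish unless $|k_j|<2d$ for all $j$. Since $q>2d$, only $k=0$ and $k=s$ remain, respectively.

Hence $u$ is uniform and $\mathbb E[Y_0\mid u]=\gamma e^{2\pi i\langle s,u\rangle}$, where
$$\gamma=\mathbb E\cos(2\pi\delta/q)\cdot(1-1/(2d))^d\ge1/4.$$
Take $Y=Y_0/(4\gamma)$. For a uniform pair, $Y_0$ has mean zero and is independent of $u$. ∎

We will combine this lemma with rejection sampling. If a probability density $\rho$ on $\mathbb T^d$ is bounded by $e$, accept $(u,Y)$ with probability $\rho(u)/e$. An accepted sample has $u\sim\rho$, and $\mathbb E[Y\mid u]$ is unchanged.

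### B.2 A general hardness lemma

Let $U\subseteq\mathbb R^n$ be a subspace of dimension $d\ge2$ with a fixed orthonormal basis. Write $x=(z,z^\perp)$ with $z\in\mathbb R^d$ and $z^\perp\in U^\perp$. We regard each $s\in\{\pm1\}^d$ as a vector of $U$. Recall that $\omega_0^2=2\log(4d)$.

**Lemma 15.** *Let $\omega\ge\omega_0$ be an efficiently samplable random variable. Let $\alpha(\omega,z^\perp)$ be an efficiently computable complex function with $|\alpha|\le1$. Neither depends on $s$. Put*
$$h_s(x)=\tfrac14\mathbb E_\omega\operatorname{Re}\big[\alpha(\omega,z^\perp)e^{i\omega\langle s,z\rangle}\big].$$
*Suppose real functions $f_s$ satisfy $\|f_s-h_s\|\le2^{-d}$ and $\|Pf_s\|\ge5\epsilon$ for every $s$. Then $\{Pf_s\}$ is $d$-hard at accuracy $\epsilon$.*

*Proof.* Write $F_s=Pf_s$ and $H_s=Ph_s$. We may assume $2^{-d}<\epsilon$.

**CSQ bound.** Fix $\omega$. The Gram matrix of the $2^d$ functions $\alpha e^{i\omega\langle s,z\rangle}$ is
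$$\mathbb E_{z^\perp}|\alpha|^2\cdot\begin{pmatrix}1&e^{-2\omega^2}\\e^{-2\omega^2}&1\end{pmatrix}^{\otimes d}.$$
Its operator norm is at most $(1+(4d)^{-4})^d\le2$. For $\|\phi\|\le1$, Jensen's inequality now gives $\sum_s\langle P\phi,h_s\rangle^2\le1/8$. Since $\langle\phi,F_s\rangle=\langle P\phi,f_s\rangle$, we obtain

$$\sum_s\langle\phi,F_s\rangle^2\le(8^{-1/2}+2^{-d/2})^2\le1. \tag{5}$$

The standard counting argument applies. Let the oracle answer zero whenever that answer is valid. Fix the learner's randomness and consider the run in which every answer is zero. By (5), this run is invalid for at most $Q/\tau^2$ secrets.

If its output $h$ is within $\epsilon$ of $F_s$, then $h\ne0$ and $|\langle h/\|h\|,F_s\rangle|\ge\epsilon$. By (5), this holds for at most $1/\epsilon^2$ secrets. Averaging over the learner's randomness gives $Q/\tau^2+1/\epsilon^2\ge\frac23\cdot2^d$.

**Simulating examples.** For $z_1\sim\mathcal N(0,1)$, the density of $\omega z_1/(2\pi)\bmod1$ has Fourier coefficients $e^{-j^2\omega^2/2}\le(4d)^{-j^2}$. It is therefore at most $1+1/d$. So the density $\rho_\omega$ of $\omega z/(2\pi)\bmod1$ on $\mathbb T^d$ is at most $e$.

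To produce one example, draw $\omega$. Use rejection sampling to obtain $(u,Y)$ from Lemma 14 with $u\sim\rho_\omega$. Draw $z$ from the standard Gaussian conditioned on $\omega z/(2\pi)\equiv u$, which is a product of one-dimensional discrete Gaussians. Draw an independent standard Gaussian $z^\perp$.

Then $x=(z,z^\perp)$ is standard Gaussian and independent of $\omega$, and $\mathbb E[\operatorname{Re}(\alpha Y)\mid x]=h_s(x)$. Draw $y\in\{\pm1\}$ with mean $\operatorname{Re}(\alpha Y)$, draw $g\sim\mu$, and output $(gx,y)$. The point $gx$ is standard Gaussian and independent of $g$, so the output has regression function $H_s$. If the input pairs are uniform, the label is an independent fair coin.

Compare the output with the following valid distribution for the target $F_s$. If $|F_s(x)|\le1$, the label is $\pm1$ with mean $F_s(x)$. Otherwise it equals $F_s(x)$. Since $|H_s|\le1/4$, the total variation distance between the two distributions is at most $2\mathbb E|F_s-H_s|\le2^{1-d}$.

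**The distinguisher.** If $T>2^d/100$, try all secrets. Otherwise, run the learner on simulated examples for at most $T$ steps. In the LWE case it succeeds with probability at least $2/3-1/50$. Clip its output to $[-1/4,1/4]$, and call the result $\tilde h$.

On success, $\|\tilde h-H_s\|\le2\epsilon$. Also $\|H_s\|\ge4\epsilon$. Hence
$$\langle\tilde h,H_s\rangle\ge\|H_s\|(\|H_s\|-2\epsilon)\ge8\epsilon^2.$$
In the uniform case, $\tilde h$ has zero correlation with fresh labels. Thus $O(\epsilon^{-4})$ fresh examples distinguish the cases with error at most $1/100$. Cut off the sampling procedures after 100 times their expected total time. The advantage remains above $1/2$. ∎

### B.3 Proof of Theorem 8 and the lower bound in Theorem 5

**Lemma 16.** *Suppose $p(\omega_0s)\ge\eta$ for every sign vector $s$ in $U$. Then the averages of normalized ReLU networks that have at most $Cd^2$ neurons, with all $w_j\in U$, are $d$-hard at accuracy $c\sqrt\eta/d^2$.*

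*Proof.* Let $\beta=c/d^2\le1/4$ and $h_s=\beta\Delta(\omega_0\langle s,z\rangle)$. By (2), this has the form in Lemma 15, with $\alpha=4\beta$ and $\omega=j\omega_0$ with probability $8/(\pi j)^2$ for odd $j$.

Let $J=\lceil\omega_0d\rceil$. Define $f_s$ by clipping the argument of $\Delta$ to $[-\pi J,\pi J]$. In terms of $v=\langle s,z\rangle/\sqrt d$,
$$f_s=\beta\Big(1+\sum_{j=0}^Jc_j\big[(v-b_j)_++(-v-b_j)_+\big]\Big),\qquad b_j=\frac{\pi j}{\omega_0\sqrt d},\qquad|c_j|\le2\omega_0\sqrt d.$$
The constant is a ReLU with $w=0$. So $f_s$ has $O(d^2)$ neurons, and it is normalized when the constant in $\beta$ is small. It differs from $h_s$ only when $|v|>\pi\sqrt d$, which gives
$$\|f_s-h_s\|\le2\beta\big(2e^{-\pi^2d/2}\big)^{1/2}\le2^{-d}.$$

Finally, $h_s$ is a combination of plane waves with nonnegative coefficients, and $e_{\omega_0s}$ has coefficient $4\beta/\pi^2$. By (1), $\|Ph_s\|\ge4\beta\sqrt\eta/\pi^2$. This is at least $6\epsilon$ at the stated accuracy. Since we may assume $2^{-d}<\epsilon$, we get $\|Pf_s\|\ge5\epsilon$, and Lemma 15 applies. ∎

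*Proof of Theorem 8.* Let $\Pi$ attain $d=D_G(R)$. Let $U$ be its range, and let $S=\{g:\|(g-I)\Pi\|_F\le1\}$. The quadratic form
$$B(u)=\mathbb E\big[|gu-u|^2\mid g\in S\big]$$
on $U$ has trace at most one. Choose an orthonormal eigenbasis of $B$. In this basis, $B(s)=\operatorname{tr}B\le1$ for every sign vector $s$. By Jensen's inequality,
$$p(\omega_0s)\ge\mu(S)\,e^{-\omega_0^2B(s)/2}\ge\frac1{4dR}.$$
Apply Lemma 16 and use $d\le R$. ∎

*Proof of the lower bound in Theorem 5.* Take $U=\mathrm{Fix}(H)$ for a subgroup $H$ attaining $d_G(k)$. Then $p\ge1/k$ on $U$. A network with all $w_j\in U$ is $H$-invariant, so its $G$-average is an average of at most $k$ networks. Apply Lemma 16 with $\eta=1/k$. ∎

## C Residual dimension proofs

*Proof of Proposition 9.* Suppose $D=D_G(R)\ge1$. Take $\Pi$ and $S$ as in the proof of Theorem 8. Let $\nu$ be $\mu$ conditioned on $S$, and let $M=\mathbb E_\nu g$.

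On $S$ we have $2D-2\operatorname{tr}(g\Pi)\le1$. So $\operatorname{tr}(M\Pi)\ge D-1/2$, and Cauchy–Schwarz gives $\|M\|_F^2\ge D-1$. For independent $g,h\sim\nu$, the element $g^{-1}h$ has density at most $R$. Therefore
$$D-1\le\|M\|_F^2=\mathbb E\operatorname{tr}(g^{-1}h)\le\big(\mathbb E[(\operatorname{tr}(g^{-1}h))^r]\big)^{1/r}\le(RN_r)^{1/r}.$$

Now let $G$ permute coordinates. The orbits of $(j+1)$-tuples extending a given orbit of $j$-tuples correspond to the orbits on $[n]$ of the stabilizer of one such $j$-tuple. This stabilizer has index at most $n^j$. Hence $N_{j+1}\le N_j\,d_G(n^j)$, and
$$N_r^{1/r}\le d_G(n^r)\le D_G(n^r).\qquad∎$$

**Entries of Table 1.** If $|G|\le R$ and $n\le R$, the identity element alone shows that $D_G(R)=n$.

A rotation $g_0\in SO(3)$ acts on $\mathbb R^{m\times3}$ with $\|g-I\|_F^2=m\|g_0-I\|_F^2$. This is at most one with probability at least $cm^{-3/2}$, so $\Pi=I$ is admissible.

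For $S_m$, let $\mathrm{fix}(g)$ count fixed points. Then $\mathbb E\,\mathrm{fix}(g)^r\le r^r$, since an orbit of $r$-tuples is determined by its pattern of equalities. The traces on sets, point clouds and graphs have absolute value at most $d\,\mathrm{fix}(g)$, $3\,\mathrm{fix}(g)$ and $\mathrm{fix}(g)^2$, respectively. Apply Proposition 9 with $r=2\lceil\log R\rceil$. For sets, the matrices with equal rows form a fixed subspace of dimension $d$.

For sign flips, any admissible $\Pi$ of rank $D$ satisfies
$$\frac1{eR}\le\mathbb Ee^{-\|(g-I)\Pi\|_F^2}=\prod_i\frac{1+e^{-4\Pi_{ii}}}2\le e^{-D/3}.$$

The last column of the table follows from Theorems 6 and 8.

## D CNN and two-hidden-layer hardness proofs

### D.1 Proof of Theorem 10

**Construction.** Put $\lambda_0=\omega_0\sqrt d$. Let $N$ be the least even integer with $N\ge8e\lambda_0^2$ and $N\equiv1\pmod d$. Set $n=Nd=\Theta(d^2\log d)$, and identify $\mathbb Z_n$ with $\mathbb Z_N\times\mathbb Z_d$.

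Let $U$ be the space of $d$-periodic vectors, with the normalized indicators of the residue classes as its basis. The unit vectors
$$b_\theta=\sqrt{2/n}\,\big(\cos(2\pi l/N-\theta)\big)_{l\in\mathbb Z_n}$$
span a plane in $U^\perp$ and satisfy $\langle b_\theta,b_{\theta'}\rangle=\cos(\theta-\theta')$. Let $F_s\in\mathcal C_n$ have the filters
$$w=\frac{b_0+s/\sqrt d}{\sqrt2},\qquad w'=\frac{b_{\pi/N}+s/\sqrt d}{\sqrt2}.$$

Write $v=\langle s,z\rangle/\sqrt d$ and $c_j=\langle b_{\pi j/N},x\rangle=r\cos(\pi j/N-\vartheta)$. Here $(r,\vartheta)$ are the polar coordinates of the projection of $x$ onto the plane. Averaging over $\mathbb Z_N$ first, we get $F_s=Pf_s$, where
$$f_s=\frac{\psi(v)}{\sqrt2},\qquad\psi(v)=\frac1{2N}\sum_{j=0}^{2N-1}(-1)^j(v+c_j)_+ .$$

**Low frequencies cancel.** For $0\le k<N$, the quantity $c_j^k$ is a trigonometric polynomial of degree less than $N$ in $\pi j/N$. Thus $\sum_j(-1)^jc_j^k=0$. The cases $k=0,1$ show that $\psi$ has compact support. By Taylor's theorem, the function
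$$a(\lambda)=\frac1{2N}\sum_j(-1)^je^{i\lambda c_j}$$
satisfies $|a(\lambda)|\le\min\{1,(|\lambda|r)^N/N!\}$. It is the Fourier transform of $\psi''$, so inversion gives
$$f_s=-\frac1{\sqrt2\,\pi}\int_0^\infty\operatorname{Re}\big[a(\lambda)e^{i\lambda v}\big]\frac{d\lambda}{\lambda^2}.$$

Let $h_s$ be the contribution of $\lambda\ge\lambda_0$. It has the form in Lemma 15: draw $\lambda$ with density $\lambda_0/\lambda^2$ on $[\lambda_0,\infty)$, and set
$$\omega=\lambda/\sqrt d,\qquad\alpha=-\frac{2\sqrt2\,a(\lambda)}{\pi\lambda_0}.$$
The contribution of $\lambda<\lambda_0$ has absolute value at most $(\lambda_0r)^N/N!$. Since $\mathbb Er^{2N}=2^NN!$,
$$\|f_s-h_s\|\le\frac{(2\lambda_0^2)^{N/2}}{\sqrt{N!}}\le\Big(\frac{2e\lambda_0^2}N\Big)^{N/2}\le2^{-N}\le2^{-d}.$$

**The network does not vanish.** For even $k\ge2$, the $k$-th normalized Hermite coefficient of the ReLU satisfies
$$\hat\sigma_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\ge\frac1{2\pi k^3}.$$
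The degree-$k$ Hermite components of two bias-free ReLUs with unit weights $u,u'$ have inner product $\hat\sigma_k^2\langle u,u'\rangle^k$. Keeping only degree $k$ therefore gives
$$\|F_s\|^2\ge\hat\sigma_k^2\,\mathbb E_{j,g}\big[(-1)^j\rho_{j,g}^k\big],\qquad\rho_{j,g}=\tfrac12\big(\cos(\pi j/N)+\langle s,gs\rangle/d\big),$$
where $(j,g)$ is uniform on $\mathbb Z_{2N}\times\mathbb Z_d$.

The terms with even $j$ are nonnegative, and the identity contributes $1/(2n)$. Since $N$ is even, every odd $j$ satisfies
$$|\rho_{j,g}|\le\tfrac12(1+\cos(\pi/N))\le1-N^{-2}.$$
For large $d$, choose an even $k$ with $N^2\log(4n)\le k\le n^2$. The odd terms then contribute at most $1/(4n)$ in absolute value. Hence
$$\|F_s\|^2\ge\frac1{8\pi n^7}\ge25n^{-8}.$$
Lemma 15 applies with $\epsilon=n^{-4}$. ∎

### D.2 Proof of Theorem 11

We may assume that $n$ is large. For $j\in[d]$, define
$$I_j=\Big[\frac{j-1}d,\frac jd\Big),\qquad\varphi_j(v)=(dv-j+1)_+-(dv-j)_+,\qquad\Phi_j(x)=\sum_{i=1}^n\varphi_j(x_i).$$
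Note that $\varphi_j$ is integer-valued outside $I_j$. Put $F_s(x)=\frac14\Delta(2\pi\langle s,\Phi(x)\rangle)$. This has the required form, with $\varphi=\sum_js_j\varphi_j$. Since $|\langle s,\Phi(x)\rangle|\le nd$, the outer function needs only $O(nd)$ ReLUs.

Take $(u_0,Y)$ from Lemma 14, with $u_0\in[0,1)^d$. Draw an odd $l$ with probability $8/(\pi l)^2$. Set $u=(u_0+k)/l$, where $k$ is uniform on $\{0,\dots,l-1\}^d$. Then $u$ is uniform and independent of $l$, and $lu\equiv u_0\pmod 1$. By (2),
$$\mathbb E[\operatorname{Re}Y\mid u]=\tfrac14\Delta(2\pi\langle s,u\rangle).$$

Now draw $x\sim\mathcal N$. The Gaussian density exceeds $1/5$ on $[0,1]$. So every $I_j$ contains a coordinate of $x$, except with probability $de^{-n/(5d)}\le2^{-d}$. In the exceptional case, label $x$ by a fair coin.

Otherwise, let $i_j$ be the first index with $x_{i_j}\in I_j$. Condition on these indices and on all other coordinates. The map
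$$(x_{i_1},\dots,x_{i_d})\mapsto\Phi(x)\bmod1$$
is a bijection from $\prod_jI_j$ to $\mathbb T^d$ with constant Jacobian. The Gaussian density varies by a factor of at most $e^{1/d}$ on each $I_j$. Thus the conditional density of $\Phi(x)\bmod1$ lies between $1/e$ and $e$.

Use rejection sampling to obtain $(u,Y)$ with $u$ following this density. Reset $x_{i_1},\dots,x_{i_d}$ so that $\Phi(x)\equiv u$. Output $x$ with a $\pm1$ label of mean $\operatorname{Re}Y$.

The resulting $x$ is exactly Gaussian. In the LWE case, its regression function equals $F_s$ outside an event of probability at most $2^{-d}$. In the uniform case, the label is an independent fair coin. The lower bound on the density also gives $\|F_s\|^2\ge(1-2^{-d})/(48e)$. The distinguisher from Lemma 15 therefore succeeds at a sufficiently small constant accuracy. ∎
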